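# A SHORT PROOF OF A LOWER CONVERGENCE THEOREM IN SET OPTIMIZATION WITH IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dhingra and Lalitha proved a lower Painlevé-Kuratowski convergence theorem for $E$-$l$-minimal solutions, where $E$ is an improvement set. It concerns feasible sets converging within a compact set, and an objective map $F$ which is lower semicontinuous at the solution $\bar x$ and for which $F(\cdot)+E$ is closed. We shorten their proof to one chain of inclusions, with no auxiliary result. Their remaining hypothesis, on $E$ and the minima of all values of $F$, is needed only at $\bar x$. It can be replaced by the weaker condition $F(\bar x)\not\subseteq F(\bar x)+E+E$.

**Keywords:** Set Optimization, Improvement Set, Painlevé-Kuratowski Convergence.

**MSC:** 49J53, 90C31.

## 1. INTRODUCTION

A basic question about an optimization problem is whether its solutions can be approached by solutions of nearby problems. We study this question for

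$$\text{(P)}\qquad \text{Min } F(x)\quad\text{subject to } x\in M,$$

where $X$ and $Y$ are real normed spaces, $F:X\rightrightarrows Y$ is a set-valued map and $M\subseteq X$ is nonempty. Solutions are understood in the sense of the set criterion of Kuroiwa [3], which compares the values of $F$ as whole sets.

Chicco et al. [1] used improvement sets to treat exact and approximate solutions of vector problems together, and Lalitha and Chatterjee [4] studied the stability of such solutions. Dhingra and Lalitha [2] combined improvement sets with the set criterion and obtained the notion of $E$-$l$-minimal solution. Their stability theorem [2, Theorem 4.2], which we take as the main result of their paper, gives lower convergence of the solution sets when the feasible set is perturbed. Later work on stability includes that of Mao et al. [5] and Peng et al. [7] on parametric problems, and that of Peng et al. [6] on general ordering sets. We know of no proof of [2, Theorem 4.2] other than the original one.

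That proof has two stages. The first is a characterization of $E$-$l$-minimal solutions [2, Proposition 3.3], obtained by an indirect argument with a further contradiction in each of two cases. The second is a limit argument, which applies this characterization to (P) and again to the perturbed problems.

In this note we dispense with the characterization. Starting from the definition of a solution, we arrive at

$$F(\bar x)\subseteq F(\bar x)+E+E,$$

and each of the two cases in [2] excludes this in one line. The gain is one of economy and not a new method: both the compactness step and the appearance of $E+E$ are due to Dhingra and Lalitha. The shorter argument also gives a stronger theorem, since the order hypothesis is used only at $\bar x$ and only to exclude the inclusion above.

The paper is arranged as follows. Section 2 fixes the notation. Section 3 recalls the solution concept and shortens the proof of an existence theorem from [2]. Section 4, which uses only the definitions, proves the convergence theorem and examines its hypotheses. Section 5 concludes the paper.

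## 2. PRELIMINARIES

Throughout, $K$ is a closed convex pointed cone in $Y$ with nonempty interior. A point $\bar y$ of a set $A\subseteq Y$ is a *minimum* of $A$ if $\bar y\notin A+(K\setminus\{0\})$, and a *strong minimum* of $A$ if $A\subseteq\bar y+K$. A nonempty set $E\subseteq Y$ is an *improvement set* if

$$0\notin E\qquad\text{and}\qquad E+K=E.$$

For a sequence of sets $A_n$ in a normed space, $\operatorname{Li}A_n$ consists of the limits of sequences with $a_n\in A_n$ for all large $n$. The set $\operatorname{Ls}A_n$ consists of the limits of sequences $a_{n_k}\in A_{n_k}$ with $n_1<n_2<\cdots$. Painlevé-Kuratowski convergence, written $A_n\overset{PK}{\to}A$, means that $\operatorname{Ls}A_n\subseteq A\subseteq\operatorname{Li}A_n$ (see [8]).

Let $G:X\rightrightarrows Y$ and $\operatorname{dom}G:=\{x:G(x)\neq\emptyset\}$. At a point $x\in\operatorname{dom}G$, the map $G$ is

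- *lower semicontinuous* if $G(x)\subseteq\operatorname{Li}G(x_n)$ whenever $x_n\to x$ in $\operatorname{dom}G$;
- *closed* if $\operatorname{Li}G(x_n)\subseteq G(x)$ whenever $x_n\to x$ in $\operatorname{dom}G$.

We call $G$ closed if it is closed at each point of its domain. These are the sequential definitions of [2], written in terms of $\operatorname{Li}$. We put $F^E(x):=F(x)+E$, and all feasible sets are assumed to lie in $\operatorname{dom}F$.

## 3. $E$-$l$-MINIMAL SOLUTIONS

Let $E$ be an improvement set. For nonempty $A,B\subseteq Y$, we write $A\le^l_E B$ when $B\subseteq A+E$.

**Definition 3.1** ([2]). A point $\bar x\in M$ is an *$E$-$l$-minimal solution* of (P) if, for each $x\in M$,

$$F(\bar x)\subseteq F(x)+E\ \Longrightarrow\ F(x)\subseteq F(\bar x)+E.$$

The set of these points is denoted by $E$-$l$-Min.

For $x_0\in M$, let $L(x_0):=\{x\in M:F(x)\le_E^lF(x_0)\}$. Adjoining $x_0$ to this level set removes the case distinctions from the existence proof in [2].

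**Theorem 3.1.** *Let $E\subseteq K\setminus\{0\}$ be an improvement set, $x_0\in M$ and $\varphi:M\to\mathbb R$. Suppose that*

(i) *$\varphi(x_1)<\varphi(x_2)$ whenever $x_1,x_2\in M$ are distinct and $F(x_1)\le_E^lF(x_2)$;*

(ii) *$\varphi$ attains its infimum on $L(x_0)\setminus\{x_0\}$ if this set is nonempty.*

*Then $E$-$l$-Min is nonempty.*

*Proof.* The relation $\le_E^l$ is transitive, as $E+E\subseteq E+K=E$. By (ii), some $\bar x$ minimizes $\varphi$ on $L(x_0)\cup\{x_0\}$. Any $x\in L(\bar x)\setminus\{\bar x\}$ would lie in $L(x_0)$ and satisfy $\varphi(x)<\varphi(\bar x)$. Hence $L(\bar x)\subseteq\{\bar x\}$, and $\bar x$ is a solution. □

**Remark 3.1.** The choice $\varphi(x)=\inf\langle y^*,F(x)\rangle$ gives [2, Theorem 3.2]. The infimum that is required to "exist" in condition (iii) of that theorem is an attained one, as its proof and [2, Example 3.4] show.

## 4. LOWER PAINLEVÉ-KURATOWSKI CONVERGENCE

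Let $(\mathrm P_n)$ be problem (P) with $M$ replaced by $M_n$, and let $E$-$l$-$\mathrm{Min}(\mathrm P_n)$ be its solution set. The following theorem contains [2, Theorem 4.2], where (i) or (ii) is assumed at every point of $X$ and only the last assertion is made.

**Theorem 4.1.** *Let $E$ be an improvement set. Assume that $M_n\overset{PK}{\to}M$, that $\operatorname{cl}\bigcup_nM_n$ is sequentially compact and that $F^E$ is closed. Let $F$ be lower semicontinuous at $\bar x\in E\text{-}l\text{-}\mathrm{Min}$, and let one of the following hold:*

(i) *$E\subseteq K\setminus\{0\}$ and $F(\bar x)$ has a minimum $\bar y$;*

(ii) *$E$ is convex and $F(\bar x)$ has a strong minimum $\bar y$;*

(iii) *$F(\bar x)\not\subseteq F(\bar x)+E+E$.*

*Then every sequence $x_n\in M_n$ converging to $\bar x$ satisfies $x_n\in E\text{-}l\text{-}\mathrm{Min}(\mathrm P_n)$ for all large $n$. In particular, as $\bar x\in\operatorname{Li}M_n$, we have $\bar x\in\operatorname{Li}E\text{-}l\text{-}\mathrm{Min}(\mathrm P_n)$.*

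*Proof.* Otherwise, for infinitely many $n$ there is $u_n\in M_n$ with $F(x_n)\subseteq F(u_n)+E$. By compactness, $u_n\to u\in\operatorname{Ls}M_n\subseteq M$ along a subsequence, and along it

$$F(\bar x)\subseteq\operatorname{Li}F(x_n)\subseteq\operatorname{Li}\big(F(u_n)+E\big)\subseteq F(u)+E\subseteq F(\bar x)+E+E.\tag{1}$$

The first three inclusions hold by lower semicontinuity, the choice of $u_n$ and closedness of $F^E$. They give $F(u)\subseteq F(\bar x)+E$ by minimality of $\bar x$, and hence the fourth.

Now (1) contradicts (iii), and each of (i) and (ii) implies (iii):

- under (i), $E+E\subseteq E+K=E\subseteq K\setminus\{0\}$, so $\bar y\notin F(\bar x)+E+E$;
- under (ii), $F(\bar x)+E+E\subseteq\bar y+K+E+E=\bar y+2E$, which omits $\bar y$ as $0\notin E$. □

The proof of the theorem is complete at this point. The rest of the section concerns its hypotheses and one consequence.

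**Remark 4.1.** Each step of the proof applies a hypothesis that cannot be omitted. For closedness and lower semicontinuity, see [2, Examples 4.1 and 4.2]. For compactness, take $X=Y=\mathbb R$, $K=\mathbb R_+$, $E=[1,\infty)$, $F(x)=\{-x\}$, $M=\{0\}$ and $M_n=\{0,n\}$. Then $0$ solves (P), while $n$ is the only solution of $(\mathrm P_n)$.

We next show that, under two restrictions on the pair $(F(\bar x),E)$, condition (iii) is the weakest condition on this pair that ensures the conclusion.

**Proposition 4.1.** *Let $E$ be an improvement set and let $A\subseteq Y$ be nonempty. Suppose that $A+E$ and $A+E+E$ are closed and that $A+E\ne Y$. If $A\subseteq A+E+E$, then there is a problem with $F(\bar x)=A$ which satisfies all assumptions of Theorem 4.1 other than (i)–(iii), and for which $\bar x\notin\operatorname{Li}E\text{-}l\text{-}\mathrm{Min}(\mathrm P_n)$.*

*Proof.* Fix $k\in\operatorname{int}K$ and put $B=A+E$. Let $X=\mathbb R$, $\bar x=0$, $M=\{0,2\}$, $M_n=\{1/n,2\}$ and

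$$F(x)=\begin{cases}A+xk,&\text{if }0\le x\le1,\\ B,&\text{if }x=2,\\ \emptyset,&\text{otherwise.}\end{cases}$$

The sets $M_n$ converge to $M$ within $[0,2]$, the map $F^E$ has closed graph, and $F$ is lower semicontinuous at $0$. Since $F(2)=F(0)+E$, the point $0$ solves (P).

We have $F(1/n)\subseteq A+E+E+K=F(2)+E$. If $1/n$ solved $(\mathrm P_n)$, it would follow that $B\subseteq B+k/n$. By iteration and $B+K=B$, we would get $B+K-mk/n\subseteq B$ for all $m\in\mathbb N$. As $k\in\operatorname{int}K$, the sets $K-mk/n$ cover $Y$, so $B=Y$, which is excluded. Thus $E\text{-}l\text{-}\mathrm{Min}(\mathrm P_n)\subseteq\{2\}$ for every $n$. □

**Example 4.1.** Let $Y=\mathbb R^2$ and $K=\mathbb R^2_+$.

(a) Proposition 4.1 applies to $A=\{(0,0)\}$ and $E=\{(1,-1),(-1,1)\}+K$. Hence a strong minimum does not suffice without an assumption on $E$.

(b) It also applies to $A=\mathbb R\times\mathbb R_+$ and the convex set $E=(1,0)+K\subseteq K\setminus\{0\}$. Hence the assumptions on $E$ in (i) and (ii) do not suffice by themselves.

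(c) Let $F(x)=\mathbb R\times\mathbb R_+$ for all $x$, and let $E=(0,1)+K$. Then $F$ is lower semicontinuous, $F^E$ is closed and (iii) holds, but no value of $F$ has a minimum. Hence (iii) covers problems that (i) and (ii) do not.

Dhingra and Lalitha ask whether complete convergence holds under suitable conditions. Because Theorem 4.1 applies to every approximating sequence, it yields an obstruction.

**Corollary 4.1.** *Let $M$ be connected, and let the assumptions of Theorem 4.1 hold at every $\bar x\in E\text{-}l\text{-}\mathrm{Min}$. If $\operatorname{Ls}E\text{-}l\text{-}\mathrm{Min}(\mathrm P_n)\subseteq E\text{-}l\text{-}\mathrm{Min}$, then $E$-$l$-Min is either empty or equal to $M$.*

*Proof.* The upper limit of a sequence of sets in a normed space is closed. Thus $M=\operatorname{Ls}M_n$ is compact, and Theorem 4.1 also applies to the constant sequence $M$. It shows that $E$-$l$-Min is open in $M$. Applied to $M_n$, the theorem and the assumed inclusion give $E\text{-}l\text{-}\mathrm{Min}=\operatorname{Ls}E\text{-}l\text{-}\mathrm{Min}(\mathrm P_n)$, which is closed. Connectedness of $M$ gives the result. □

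## 5. CONCLUSION

The lower convergence theorem of [2] follows from the chain (1), without a prior characterization of solutions. Under the same compactness and continuity assumptions, its order hypothesis can be weakened to $F(\bar x)\not\subseteq F(\bar x)+E+E$. This condition is sharp within the class described in Proposition 4.1. When $M$ is connected and these assumptions hold at every solution, complete convergence is possible only for trivial solution sets. A positive result for connected feasible sets will therefore need different hypotheses or a different solution concept.
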